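# Symmetry in Distributed LDP Estimation: A Finite-Sample Reduction from Interactive Protocols to One Invariant Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single report under $\epsilon$-local differential privacy (LDP), a symmetric decision problem is solved by a symmetric channel. We study whether this remains true for $n$ users. We consider estimation in linear models on a finite alphabet. The loss may be any invariant function that has convex sublevel sets, is bounded or a seminorm, and is even if the group is not transitive. Over a relative $\eta$-neighborhood of an invariant distribution, we show that every fully interactive protocol is matched by $(1+O(\eta))n$ users who independently apply one invariant extremal channel, up to explicit errors that vanish as $n$ grows. Over the whole model, the same holds with an additional factor $e^\epsilon$ in the number of users. The proof combines a Gaussian bound on the posterior of each transcript with the log-concavity of Gaussian coverage probabilities in the information matrix. As an application, subset selection is asymptotically minimax, with the exact constant and among all interactive protocols, for every permutation-invariant norm at once. This holds on the whole simplex over $m$ symbols when $\epsilon$ is fixed, $m\to\infty$, and $n\gg m^2\log m$. For seminorm losses, the local asymptotic reduction extends to approximate LDP. Without convexity of the sublevel sets, the reduction can fail.

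## I. Introduction

Under local differential privacy (LDP), users randomize their own data before it is collected [2], [3]. The basic design question is which randomization gives the best privacy–utility trade-off (PUT).

Nam, Park, and Lee [1] gave a general answer for one report. Suppose the risk obeys the data processing inequality (DPI), is direct-sum quasi-convex (DS-QCVX), and is invariant under a group. Then it suffices to search a polytope of invariant maximal channels. They asked under which conditions these properties survive when there are $n$ users.

There are two obstacles. First, the single-report argument applies a random group element and reveals it. If all users share that element, their reports remain concentrated on the same features of the data. If they draw independent elements, the experiment changes, and its risk is no longer an average of the original risks. Second, users may interact and may speak many times. Independent reports are indeed sometimes inadequate: for uniformity testing, they require polynomially more users than reports with shared randomness [16].

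We show that both obstacles can be overcome for estimation losses with convex sublevel sets.

### A. Related Work

Extremal channels were introduced in [4], and subset selection (SS) in [5], [6]. The closest result to ours is due to Ye and Barg [7]. They proved that SS is asymptotically minimax for the $\ell_u^u$ loss, $1\le u\le2$, among schemes in which all users apply the same channel. Their lower bound holds for every $u\geq 1$, and it relies on the loss being a sum over coordinates. Further exact non-interactive results for particular losses appear in [8]–[10]. Symmetrization for a Fisher information criterion appears in [11].

For fully interactive protocols [12], Barnes, Chen, and Özgür [13] obtain lower bounds from the van Trees inequality, which is suited to quadratic loss. The bounds of [14] cover $\ell_u$ losses and sequential interaction, up to constant factors. Steinberger [15] established exact efficiency for a scalar parameter under sequential interaction. These results do not give a symmetry reduction for general non-additive losses.

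Averaging a concave criterion of the information matrix over a group is Kiefer's method in experimental design [17]. The concavity that we need is a form of the Gaussian (B)-theorem of Cordero-Erausquin, Fradelizi, and Maurey [18]. Bobkov [19] used that theorem to study optimal positions of convex bodies, and extensions to non-symmetric sets were recently given in [20], [21]. We also use Hargé's correlation inequality [22] and an argument of Borell [24]. We claim no novelty for these Gaussian inequalities. Our contribution is the statistical reduction built from them.

### B. Our Contributions

1) Theorem 3 answers the question of [1] for non-interactive estimation in linear models as $n\to\infty$. For even losses that are either convex with polynomial growth or given by a convex tolerance region, the limiting minimax risk satisfies the DPI, DS-QCVX, and group invariance. Hence identical invariant channels are asymptotically optimal.

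2) Our main result, Theorem 4, is a finite-sample reduction from all fully interactive protocols to one invariant maximal channel. It costs a factor $1+O(\eta)$ in users locally, and $e^\epsilon(1+O(\eta))$ globally. Its error terms are uniform over the losses of Definition 2 that are bounded by one or are seminorms. If the group is transitive and acts irreducibly on the model, one explicit channel serves all these losses (Corollary 8). Theorem 9 gives a local asymptotic version for seminorms under other privacy notions.

3) Theorem 10 determines the minimax risk of distribution estimation for every permutation-invariant norm, over the whole simplex and all interactive protocols. It applies to large alphabets or high privacy, with sufficiently many users.

### C. Organization of the Paper

Section II sets up the problem. Section III presents the main results, Section IV gives two applications, and Section V discusses open questions. The Appendix contains the remaining proofs.

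## II. Preliminaries

### A. Notations

Let $\mathcal X$ be a set of size $m$, let a finite group $G$ act on it, and let $p_0$ be a $G$-invariant distribution with full support. We equip $\mathbb R^{\mathcal X}$ with the inner product $\langle f,g\rangle=\sum_xp_0(x)f(x)g(x)$ and its norm $\|\cdot\|$.

Fix a nonzero $G$-invariant subspace $V\perp\mathbf 1$ of dimension $d$, with orthogonal projection $\Pi$. Define
$$D:=\max_{h\in V\setminus\{0\}}\frac{\|h\|_\infty^2}{\|h\|^2},\qquad \lambda:=e^\epsilon-1,\qquad \tau:=\tanh\frac\epsilon2,\qquad j_0:=\frac{2\tau^2}{\pi D}.$$
If $\xi$ is a standard Gaussian vector in $V$, then $D=\max_x\operatorname{Var}\xi(x)$. Thus $D\ge d$, with equality when $G$ is transitive.

For an operator $J$ on $V$, let $\bar J:=|G|^{-1}\sum_ggJg^{-1}$. For $J\succ0$, let $\gamma_J$ be the centered Gaussian measure with covariance $J^{-1}$, and define
$$\Gamma_K(J):=\sup_{a\in V}\gamma_J(K+a),\qquad \mathcal R_\ell(J):=\int\ell\,d\gamma_J .$$
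The letter $C$ denotes an absolute constant whose value may change.

### B. Gaussian and Log-Concave Measures

**Proposition 1.** The following results are known.

1) ([25]) Marginals of log-concave functions are log-concave. A measure $\mu$ with a log-concave density satisfies $\mu(\frac12A+\frac12B)^2\ge\mu(A)\mu(B)$. If a probability measure $\mu$ has a log-concave density with respect to $\gamma_I$, then $\operatorname{Var}_\mu f\le\mathbb E_\mu\|\nabla f\|^2$ (the Poincaré inequality).

2) ([22, Thm. 1.1]) Let $\gamma$ be a Gaussian measure. Let $\mu$ be a probability measure with the same mean and a log-concave density with respect to $\gamma$. Then $\int\psi\,d\mu\le\int\psi\,d\gamma$ for every convex $\psi$.

3) ([26]) Let $X_i$ be i.i.d. centered vectors in $\mathbb R^d$ with identity covariance, and let $S=n^{-1/2}\sum_{i\le n}X_i$. For every convex $K$,
$$|\mathbb P(S\in K)-\gamma_I(K)|\le400\,d^{1/4}\,\mathbb E\|X_1\|^3/\sqrt n .$$

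4) ([27, Thm. 1.1]) Let $X_i$ be i.i.d. centered vectors in $\mathbb R^d$ with $\|X_i\|\le B$. The 2-Wasserstein distance from $S$ to the centered Gaussian with the same covariance is at most $5\sqrt d\,B(1+\log n)/\sqrt n$.

A seminorm $N$ with Lipschitz constant $L$ dominates $|\langle y,\cdot\rangle|$ for some $y$ with $\|y\|=L$. Together with the Poincaré inequality, this gives, for a standard Gaussian $\xi$,
$$L\le\sqrt{\pi/2}\;\mathbb EN(\xi),\qquad \mathbb EN(\xi)^2\le4\,(\mathbb EN(\xi))^2. \tag{1}$$

### C. Privacy-Preserving Distributed Estimation

Users hold i.i.d. samples from $p_h:=(1+h)p_0$, and the goal is to estimate $h$ by some $\hat h\in V$. The whole model and the local neighborhoods are
$$\Theta:=\{h\in V:h\ge-1\},\qquad \Theta_\eta:=\{h\in V:\|h\|_\infty\le\eta\}.$$
For $V=\mathbf 1^\perp$, the model is the full simplex.

A channel $Q$ is $\epsilon$-LDP if its rows $Q_y$ lie in the cone
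$$\mathcal K:=\{v\in\mathbb R_+^{\mathcal X}:\max v\le e^\epsilon\min v\}.$$
The direct sum $\bigoplus_jt_jQ^{(j)}$ selects $Q^{(j)}$ with probability $t_j$ and reveals $j$. The translate $g\circ Q$ has rows $x\mapsto Q_y(g^{-1}x)$.

We use the following facts from [1, Sec. III].

- Every $\epsilon$-LDP channel is a post-processing of a maximal one. Up to equivalence, maximal channels have rows $c_A(\mathbf 1+\lambda\mathbf 1_A)$, $\emptyset\ne A\subsetneq\mathcal X$, with $c$ in a polytope.
- If $Q$ is maximal, then $\bigoplus_g|G|^{-1}g\circ Q$ is maximal and invariant. The invariant maximal channels form a polytope, which we denote by $\mathcal S^G$.
- If $G$ is transitive, every orbit of subsets $A$ supports a channel in $\mathcal S^G$.

The Fisher information of $Q$ is
$$J_h(Q):=\sum_{y:Q_y\neq0}\frac{(\Pi Q_y)^{\otimes2}}{\langle Q_y,\mathbf 1+h\rangle},\qquad J(Q):=J_0(Q).$$
It is linear under direct sums and decreases under post-processing, and $J_h(g\circ Q)=gJ_{g^{-1}h}(Q)g^{-1}$. Consequently,
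$$\text{for every $\epsilon$-LDP channel $Q$, some $Q'\in\mathcal S^G$ has }J(Q')\succeq\overline{J(Q)}. \tag{2}$$
If $v\in\mathcal K$ has $\langle v,\mathbf 1\rangle=1$ and minimum $c$, then
$$\|\Pi v\|^2\le\operatorname{Var}_{p_0}v\le(1-c)(ce^\epsilon-1)\le\sinh^2(\epsilon/2). \tag{3}$$

**Definition 1 (Protocol).** An $n$-user $\epsilon$-LDP protocol produces a transcript $Z$ whose law, given $x_1,\dots,x_n$, has a density $\prod_iv_i^z(x_i)$ with respect to some measure $\nu$, where every $v_i^z\in\mathcal K$.

This includes fully interactive protocols with public and private randomness. Their transcript likelihood factorizes over users, and privacy of the transcript places each factor in $\mathcal K$. Any randomness of the estimator is included in $Z$.

We normalize $\langle v_i^z,\mathbf 1\rangle=1$ by changing $\nu$, and write
$$a_i:=\Pi v_i^z,\qquad H_z:=\sum_ia_i^{\otimes2}.$$
Under $p_h$, the transcript has density $\prod_i(1+\langle a_i,h\rangle)$.

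**Definition 2 (Loss).** A Borel function $\ell:V\to[0,\infty)$ is *$G$-bowl-shaped* if it is $G$-invariant, its sublevel sets are convex, and either $\ell$ is even or $G$ is transitive.

Examples include invariant norms of a collection of linear queries and, for transitive $G$, the indicator that the largest one-sided error exceeds a tolerance. For $\Omega\subseteq\Theta$, define
$$\mathrm{PUT}_n(\ell,\Omega):=\inf_{\text{protocol},\,\hat h}\ \sup_{h\in\Omega}\mathbb E_h\,\ell(\hat h-h).$$
We write $\mathrm{PUT}_n^{\otimes}$ when the protocol must be a product $\bigotimes_iQ^{(i)}$. We write $\mathrm{PUT}_n^G$ when it must be $Q^{\otimes n}$ with $Q\in\mathcal S^G$.

## III. Main Results

### A. Functional Properties of Distributed Risks

Dividing users among several channels averages their information matrices. We therefore need to know how Gaussian risks behave under such averaging.

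**Proposition 2.** Let $K\subseteq V$ be convex with nonempty interior, and let $J\succ0$.

1) Suppose a probability measure $\mu$ has density $e^{-U}$, where $\frac12\langle h,Jh\rangle-U(h)$ is finite and convex. Then $\mu(K)\le\Gamma_K(J)$. In particular, $\Gamma_K$ is nondecreasing.

2) The function $\log\Gamma_K$ is concave.

3) If $\int_Kh\,d\gamma_J=0$, then $\Gamma_K(J)=\gamma_J(K)\le\gamma_{J'}(K)$ for every $J'\succeq J$.

4) If $\ell\geq0$ is convex, then $\mathcal R_\ell$ is convex and nonincreasing.

The proof is in Appendix A. To apply it, let $K$ be a sublevel set of a $G$-bowl-shaped loss, and let $J'$ commute with $G$. Then $\int_Kh\,d\gamma_{J'}=0$. Indeed, either $K=-K$, or $G$ is transitive and fixes no nonzero vector of $V$. Since $\Gamma_K(gJg^{-1})=\Gamma_K(J)$, parts 1–3 give
$$\Gamma_K(J)\le\Gamma_K(\bar J)\le\gamma_{J'}(K)\qquad\text{whenever }J'\succeq\bar J. \tag{4}$$
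For sublevel sets with empty interior, all three terms vanish. Thus symmetrizing the information can only improve the coverage of every sublevel set.

For an even loss, extend $\mathcal R_\ell$ to singular $J$ by $\mathcal R_\ell(J):=\sup_{\alpha>0}\mathcal R_\ell(J+\alpha I)$, and define
$$R^*(Q):=\sup_{h\in\operatorname{int}\Theta}\mathcal R_\ell(J_h(Q)).$$

**Theorem 3.** Let $\ell\ge0$ be even and $G$-invariant. Suppose that $\ell$ is convex with polynomial growth, or that $\ell=1-\mathbf 1_K$ for a closed convex set $K$ with nonempty interior. Then $R^*$ satisfies the DPI, is $G$-invariant, and satisfies DS-QCVX:
$$R^*\Big(\bigoplus_jt_jQ^{(j)}\Big)\le\max_jR^*(Q^{(j)}).$$
Moreover, with $\ell_n:=\ell(\sqrt n\,\cdot)$,
$$\lim_{n\to\infty}\mathrm{PUT}^{\otimes}_n(\ell_n,\Theta)=\lim_{n\to\infty}\mathrm{PUT}^G_n(\ell_n,\Theta)=\inf_{Q\in\mathcal S^G}R^*(Q).$$

The proof is in Appendix B.

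**Remark 1.** DS-QCVX fails for general bowl-shaped losses. Let $p_0$ be uniform on $\{\pm1\}^6$, and let $V$ be spanned by the coordinates. Let $Q_t$ apply binary randomized response to a revealed random coordinate, chosen with probabilities $t,\frac{1-t}5,\dots,\frac{1-t}5$. Its information is smallest at $h=0$, where it is $\tau^2$ times the diagonal matrix of these probabilities.

Take a loss equal to a constant minus positive multiples of the indicators of $[-r,r]\times\mathbb R^5$ and $[-r,r]^6$. With suitable multiples and $r\to0$, the expected amount subtracted converges to
$$\sqrt t\,\big(1+10(1-t)^{5/2}\big).$$
This is smaller at $t=0.99$ than at both $t=1/2$ and $t=1$, contradicting DS-QCVX. The next subsection needs only the weaker property (4).

### B. Reducing Interactive Protocols to One Invariant Channel

For $0<\eta\le1/6$, define
$$\beta:=10m\exp\Big(-\frac{\eta^3\tau^2n}{9\pi D^2}\Big)+2m\exp\Big(-\frac{\eta^2n}{4(e^\epsilon+1)^2}\Big),$$
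$$R_{n,\eta}:=\min\Big\{\mathcal R_\ell\big((1+7\eta)nJ(Q)\big):Q\in\mathcal S^G,\ J(Q)\succeq\tfrac13\eta j_0I\Big\}. \tag{5}$$
The feasible set is compact, and Lemma 7 below shows that it is nonempty.

**Theorem 4.** Let $\epsilon>0$, $n\ge1$, and $0<\eta\le1/6$, and let $\ell$ be $G$-bowl-shaped. Let $(\Omega,\rho)$ be either $(\Theta_\eta,1+\eta)$ or $(\Theta,e^\epsilon)$, and put $n':=\lceil\rho(1+7\eta)n\rceil$.

1) If $0\le\ell\le1$, then
$$\mathrm{PUT}^G_{n'}(\ell,\Omega)-\frac{Ce^\epsilon D^{7/4}}{\sqrt{\eta n}}\ \le\ R_{n,\eta}\ \le\ \mathrm{PUT}_n(\ell,\Omega)+\beta .$$

2) If $\ell$ is a seminorm, then
$$\mathrm{PUT}^G_{n'}(\ell,\Omega)\le\Big(1+\frac{Ce^{\epsilon/2}D\log(en)}{\sqrt{\eta n}}\Big)R_{n,\eta},\qquad (1-2\sqrt\beta)R_{n,\eta}\le\mathrm{PUT}_n(\ell,\Omega).$$

The bounds on $\mathrm{PUT}^G_{n'}$ are attained by a minimizer of (5) with a linear unbiased estimator.

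The proof is given at the end of this subsection. The lower bound treats each transcript separately. Its posterior is essentially no more concentrated than a Gaussian with precision $H_z$, and $H_z/n$ is essentially bounded by the information of one valid channel. We then symmetrize that channel using (4).

**Lemma 5.** Let $\alpha>0$ and $0<\eta<1$. Take as prior the measure $\gamma_{\alpha I}$ conditioned on $\Theta_\eta$. Let $\mu_z$ be the posterior, and put
$$b_z:=\mu_z(\Theta_\eta\setminus\Theta_{\eta/3}),\qquad M_z:=\alpha I+(1-\eta)^{-2}H_z.$$
Then, for every convex $K$,
$$\mu_z(K)\le\Gamma_K(M_z)+5b_z,\qquad\text{and}\qquad \mathbb Eb_Z\le2m\,e^{-\alpha\eta^2/(18D)}.$$
This requires only $v_i^z\ge0$, and no privacy assumption.

*Proof.* The expectation $\mathbb Eb_Z$ is the prior probability of $\Theta_\eta\setminus\Theta_{\eta/3}$, which is at most $\gamma_{\alpha I}(V\setminus\Theta_{\eta/3})$. Under $\gamma_{\alpha I}$, each $h(x)$ has variance at most $D/\alpha$. A union bound proves the second claim.

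For the first claim, we may assume $b_z<1/5$. Extend $\log(1+t)$ from $[-\eta,\infty)$ to a $C^2$ function $\Lambda$ on $\mathbb R$, using its quadratic Taylor polynomial at $-\eta$. Then $0\le-\Lambda''\le(1-\eta)^{-2}$. Let $\tilde\mu$ be the finite measure on $V$ with density proportional to
$$\exp\Big(-\frac\alpha2\|h\|^2+\sum_i\Lambda(\langle a_i,h\rangle)\Big),$$
scaled so that $\tilde\mu(\Theta_\eta)=1$. On $\Theta_\eta$ we have $|\langle a_i,h\rangle|=|\langle v_i^z,h\rangle|\le\eta$, so $\tilde\mu$ agrees with $\mu_z$ there. Its negative log-density has Hessian between $0$ and $M_z$.

We now bound the mass added by the extension. For $r\ge\eta$, let $w(r):=\tilde\mu(\Theta_r\setminus\Theta_\eta)$. The triangle inequality gives
$$\tfrac12\Theta_{\eta/3}+\tfrac12(\Theta_r\setminus\Theta_\eta)\subseteq\Theta_r\setminus\Theta_{\eta/3}.$$
By log-concavity,
$$(1-b_z)\,w(r)\le(b_z+w(r))^2 .$$
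Since $0<b_z<1/5$, this excludes the value $w(r)=b_z$. The function $w$ is continuous and $w(\eta)=0$, so $w(r)<b_z$ for all $r$. Hence $\tilde\mu(V)\le1+b_z$.

Proposition 2(1), applied to $\tilde\mu/\tilde\mu(V)$, now gives $\mu_z(K)\le\tilde\mu(K)\le(1+b_z)\Gamma_K(M_z)$. ∎

**Lemma 6.** Fix an $\epsilon$-LDP protocol, $0<\eta<1$, and $h\in\Theta_\eta$. Except with probability at most $2m\exp\big(-\eta^2n/(4(e^\epsilon+1)^2)\big)$ under $p_h$, there is an $\epsilon$-LDP channel $Q$, depending on $Z$, such that
$$H_Z\preceq(1+\eta)^2nJ(Q). \tag{6}$$

*Proof.* Put $r_i:=v_i^Z/(1+\langle a_i,h\rangle)$. This row lies in $\mathcal K$ and has $p_h$-mean one, so $|r_i(x)-1|\le\lambda$.

For every input vector, the transcript density integrates to one. By multilinearity, $\int\prod_i\big(\sum_xq(x)v_i^z(x)\big)\,d\nu=1$ for every signed measure $q$ of total mass one. Taking $q=(1-\kappa)p_h+\kappa\delta_x$ gives
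$$\mathbb E_h\prod_i\big(1+\kappa(r_i(x)-1)\big)=1\qquad(\kappa\in\mathbb R).$$
Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, it follows that
$$\mathbb E_h\exp\Big(\kappa\sum_i(r_i(x)-1)\Big)\le e^{n\kappa^2\lambda^2}\qquad\text{for }|\kappa|\le\frac1{2\lambda}.$$
Apply Markov's inequality with $\kappa=\pm\eta\tau/(2\lambda^2)$, take a union bound over $x$, and use $\tau=\lambda/(e^\epsilon+1)$. Outside an event of the stated probability,
$$\Big\|\frac1n\sum_ir_i-\mathbf 1\Big\|_\infty\le\eta\tau .$$

The row $r_0:=(1+\eta)\mathbf 1-\frac1n\sum_ir_i$ then has entries in $[\eta(1-\tau),\eta(1+\tau)]$, so it lies in $\mathcal K$. Therefore the rows $r_0/(1+\eta)$ and $r_i/(n(1+\eta))$, $1\le i\le n$, form an $\epsilon$-LDP channel $Q$. Its $i$-th row contributes at least $a_i^{\otimes2}/(n(1+\eta)^2)$ to $J(Q)$. ∎

The next lemma lets us pay for the information in the prior with $\eta n$ additional users.

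**Lemma 7.** There is a channel $Q^\circ\in\mathcal S^G$ with $J(Q^\circ)\succeq j_0I$.

*Proof.* Let $\xi$ be standard Gaussian in $V$, and let $s(x):=\operatorname{sign}\xi(x)$. Reveal $s$ and apply the channel with rows $\frac12(\mathbf 1\pm\tau s)$. This is $\epsilon$-LDP, and its information is at least $\tau^2\mathbb E(\Pi s)^{\otimes2}$. For a unit vector $h\in V$,
$$\mathbb E[\langle s,h\rangle\langle\xi,h\rangle]=\sqrt{\frac2\pi}\sum_{x:h(x)\ne0}\frac{p_0(x)h(x)^2}{\sqrt{\operatorname{Var}\xi(x)}}\ge\sqrt{\frac2{\pi D}}.$$
By Cauchy–Schwarz, $\mathbb E\langle s,h\rangle^2\ge2/(\pi D)$. Now apply (2). ∎

*Proof of Theorem 4.* We first prove the lower bounds on $\mathrm{PUT}_n$. Use the prior of Lemma 5 with $\alpha=\eta nj_0$. It is supported in $\Theta_\eta\subseteq\Omega$.

Consider a transcript $z$ satisfying (6), and choose $Q'$ as in (2). Since $((1+\eta)/(1-\eta))^2\le1+6\eta$,
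$$\overline{M_z}\preceq n\big(\eta J(Q^\circ)+(1+6\eta)J(Q')\big)=(1+7\eta)nJ(Q^z)=:J^z.$$
Here $Q^z\in\mathcal S^G$ is the corresponding direct sum of $Q^\circ$ and $Q'$. It is feasible in (5), because $1+7\eta\le3$.

Let $K_t:=\{\ell\le t\}$. Apply Lemma 5 to $\hat h(z)-K_t$, and note that $\Gamma_K$ is unchanged by translating or reflecting $K$. Then (4) gives
$$\mu_z\{h:\ell(\hat h(z)-h)>t\}\ge\gamma_{J^z}\{\ell>t\}-5b_z\qquad\text{for all }t\ge0. \tag{7}$$
Set $u_z:=5b_z+\mathbf 1\{\text{(6) fails for every }Q\}$. Lemmas 5 and 6 show that $\mathbb Eu_Z\le\beta$.

Suppose $0\le\ell\le1$. Integrating (7) over $t\in[0,1]$ shows that the posterior risk is at least $R_{n,\eta}-u_z$. This also holds when (6) fails, since the bound is then nonpositive. Averaging over $z$ proves the lower bound in part 1.

Suppose $\ell$ is a seminorm. For a nonnegative variable $X$ and $u\le 1$, the integral $\int_0^\infty\min\{\mathbb P(X>t),u\}\,dt$ equals the integral of its upper quantile function over $[0,u]$. By Cauchy–Schwarz, this is at most $\sqrt{u\,\mathbb EX^2}$. Integrating the positive part of (7) and using (1), we find that the posterior risk is at least $(1-2\sqrt{u_z})R_{n,\eta}$. This is again trivial if $u_z\ge1$. Jensen's inequality proves the lower bound in part 2.

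We now prove achievability. Let $Q$ attain (5), and put $J:=J(Q)$ and $a_y:=\Pi Q_y/\langle Q_y,\mathbf 1\rangle$. For $h\in\Omega$, the likelihood ratio of the output $y$ relative to $h=0$ is
$$1+\langle a_y,h\rangle\in[e^{-\epsilon},\rho].$$
Hence $\mathbb E_ha_Y=Jh$, and the estimator
$$\hat h:=\frac1{n'}\sum_{i=1}^{n'}J^{-1}a_{Y_i} \tag{8}$$
is unbiased. The vector $X:=J^{-1/2}(a_Y-Jh)$ has covariance between $e^{-\epsilon}I$ and $\rho I$. By (3),
$$\|X\|^2\le\frac{12\sinh^2(\epsilon/2)}{\eta j_0}\le\frac{6\pi e^\epsilon D}\eta .$$

The Gaussian with the same covariance as $\hat h-h$ has precision at least $(1+7\eta)nJ$. By Proposition 2(3), its risk is at most $R_{n,\eta}$.

After whitening, $X$ has third absolute moment at most $de^\epsilon\sqrt{6\pi D/\eta}$. Applying Proposition 1(3) to each sublevel set, and using $d\le D$, proves part 1.

For part 2, (1) shows that $\ell\circ J^{-1/2}$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathcal R_\ell(J)$. By Proposition 1(4), the risk of (8) exceeds the Gaussian risk by at most
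$$C\,\frac{\mathcal R_\ell(J)}{\sqrt{n'}}\cdot\frac{e^{\epsilon/2}D\log(en')}{\sqrt{\eta n'}}\le C\,R_{n,\eta}\,\frac{e^{\epsilon/2}D\log(en)}{\sqrt{\eta n}}.$$
This completes the proof. ∎

**Remark 2.** Convexity of the sublevel sets cannot be dropped. In the model of Remark 1, split the coordinates into two blocks of three. Let $G$ be generated by sign changes, permutations within blocks, and the exchange of the blocks. Declare success if *at least one* block is estimated within Euclidean distance $r/\sqrt n$.

The group acts irreducibly, so (3) gives $J(Q)\preceq\frac16\sinh^2(\epsilon/2)I$ for invariant $Q$. Apply Lemma 5 with $\alpha=\eta n$, the law of large numbers, and a union bound over the two blocks. With $(1+O(\eta))n$ users applying one invariant channel, the limiting worst-case success probability on $\Theta_\eta$ is at most
$$2\omega r^3\big(\tfrac16\sinh^2(\epsilon/2)+O(\eta)\big)^{3/2},\qquad \omega:=\tfrac{4\pi}3(2\pi)^{-3/2}.$$
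Randomized response on a random coordinate of the first block attains at least $(1-o(1))\,\omega r^3(\tau^2/3)^{3/2}$ as $r\to0$. For small $r$ and $\eta$, the ratio of the second quantity to the first approaches $\sqrt2/\cosh^3(\epsilon/2)$. This exceeds one for $\epsilon\le0.9$.

### C. One Channel for All Losses

In general, the minimizer of (5) depends on the loss. Irreducibility removes this dependence.

**Corollary 8.** Suppose that $G$ is transitive and $V$ is irreducible over $\mathbb R$. Let $A^*$ attain
$$j^*:=\frac1d\max_{\emptyset\ne A\subsetneq\mathcal X}\frac{\lambda^2\|\Pi\mathbf 1_A\|^2}{(1+\lambda|A|/m)^2}, \tag{9}$$
and let $Q^*$ be the channel supported on its orbit. Then $Q^*$ attains (5) for every loss in Theorem 4, and
$$R_{n,\eta}=\mathcal R_\ell\big((1+7\eta)nj^*I\big).$$
In particular, fix such a loss $\ell$, and let $n\to\infty$ and then $\eta\to0$. Both the lower and upper limits of $\mathrm{PUT}_n(\ell(\sqrt n\,\cdot),\Theta_\eta)$ tend to $\mathcal R_\ell(j^*I)$, and $Q^*$ with the estimator (8) attains this value.

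*Proof.* For $Q\in\mathcal S^G$, the eigenspaces of $J(Q)$ are $G$-invariant, so $J(Q)$ is scalar. Its trace is the average of $\|a_y\|^2$ under the output distribution at $h=0$. The trace is therefore at most $dj^*$, with equality for $Q^*$. Lemma 7 gives $j^*\geq j_0$, so $Q^*$ is feasible, and Proposition 2(3) shows that it is optimal. The last assertion follows from Theorem 4 and the continuity of $j\mapsto\mathcal R_\ell(jI)$. ∎

### D. Beyond Pure LDP

For seminorm losses, Proposition 2(4) allows us to average over transcripts in place of Lemma 6. No row-wise privacy constraint is then needed.

Let $\mathcal C$ be a class of channels on $\mathcal X$, with arbitrary output spaces, that is closed under finite direct sums and $G$-translations. Assume that it contains a channel with $J\succ0$. A *$\mathcal C$-protocol* has a product density with nonnegative factors. In addition, for each $i$ and $h\in\Theta$, the channel from $x_i$ to $Z$ must belong to $\mathcal C$ when the other inputs are drawn from $p_h$.

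This covers fully interactive $(\epsilon,\delta)$-LDP, Rényi LDP, and Gaussian LDP, because these constraints are preserved by mixtures.

**Theorem 9.** Let $\ell$ be a $G$-invariant seminorm, and consider $\sqrt n$ times the minimax risk over $\Theta_\eta$ and all $\mathcal C$-protocols. As $n\to\infty$ and then $\eta\to0$, its lower and upper limits both tend to
$$\inf\{\mathcal R_\ell(J(Q)):Q\in\mathcal C\text{ is $G$-invariant},\ J(Q)\succ0\}.$$
Independent uses of one invariant channel approach this value.

The proof is in Appendix C.

## IV. Applications

### A. Privacy-Preserving Distribution Estimation

Let $G=\mathrm{Sym}(\mathcal X)$, let $p_0$ be uniform, and let $V=\mathbf 1^\perp$. Then $V$ is irreducible and $Q^*$ is SS. It reports a $k$-subset $A$ with probability proportional to $1+\lambda\mathbf 1_A(x)$, where $k\le m/2$ attains
$$\sigma^2:=\frac1{mj^*}=\frac{m-1}m\min_{1\le k<m}\frac{(m+\lambda k)^2}{\lambda^2k(m-k)}.$$
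For all $m$ and $\epsilon$, Corollary 8 shows that SS is locally asymptotically minimax at the uniform distribution. This holds for every bounded permutation-invariant loss with convex sublevel sets.

For norms, we can also treat the whole simplex without the factor $e^\epsilon$. Let $\xi_1,\dots,\xi_m$ be independent standard normal variables, and let $W:=\xi-\bar\xi\mathbf 1$, where $\bar\xi$ is their average.

**Theorem 10.** Let $m\ge3$, $\epsilon$, and $n$ vary so that
$$\frac{e^\epsilon-1}{\log m}\to0,\qquad\frac{n\tanh^2(\epsilon/2)}{m^2\log m}\to\infty .$$
Then, uniformly over all permutation-invariant norms $N$ on the sum-zero vectors,
$$\inf_{\text{protocol},\,\hat p}\ \sup_{p\in\mathcal P(\mathcal X)}\mathbb E_pN(\hat p-p)=(1+o(1))\,\frac{\sigma\,\mathbb EN(W)}{\sqrt n}.$$
The infimum ranges over all fully interactive $\epsilon$-LDP protocols and all estimates whose entries sum to one. SS with its linear unbiased estimator attains the right-hand side for all these norms simultaneously.

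For fixed $\epsilon$ and $m\to\infty$, we have $\sigma\to1/\sinh(\epsilon/2)$. With $n\gg m^2\log m$, the minimax maximum error and the minimax $\ell_u$ error, for any fixed $1\le u<\infty$, are therefore asymptotic to
$$\frac{\sqrt{2\log m}}{\sqrt n\,\sinh(\epsilon/2)}\qquad\text{and}\qquad\frac{(m\,\mathbb E|\xi_1|^u)^{1/u}}{\sqrt n\,\sinh(\epsilon/2)},$$
respectively. For fixed $\epsilon$, the condition on $n$ is necessary up to the logarithm, since the minimax $\ell_1$ error never exceeds $2$.

*Proof of Theorem 10.* Here $D=m-1$, and the assumptions imply $\beta\to0$ for every fixed $\eta$. Also, $p-p_0=h/m$, and a standard Gaussian in $V$ has the law of $\sqrt m\,W$. The lower bound follows from Theorem 4(2) and Corollary 8 by letting $\eta\to0$.

For the upper bound, we use the ordinary Euclidean norm $|\cdot|$. Let $L$ be the Lipschitz constant of $N$. We first show that
$$L\sqrt{\log m}\le C\,\mathbb EN(W). \tag{10}$$
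Choose a sum-zero vector $y$ with $|y|=L$ and $y^\top w\le N(w)$ for all sum-zero $w$. By invariance, $N(W)\ge(y^\downarrow)^\top\xi^\downarrow$, where the arrows denote decreasing rearrangement. Write
$$y^\downarrow=\sum_{r=1}^{m-1}c_r\Big(\mathbf 1_{\{1,\dots,r\}}-\frac rm\mathbf 1\Big),\qquad c_r\ge0 .$$
Then $L\le\sum_rc_r\sqrt{\min(r,m-r)}$. Moreover, $\mathbb EN(W)\ge\sum_rc_rs_r$, where $s_r=s_{m-r}$ is the expected sum of the $r$ largest $\xi_i$.

For $r\le m/2$, take maxima over $r$ disjoint blocks of size $\lfloor m/r\rfloor\geq2$. This gives
$$Cs_r\ge r\sqrt{\log\lfloor m/r\rfloor}\ge\sqrt{r\log(m/2)},$$
because $\lfloor m/r\rfloor^r\ge r\lfloor m/r\rfloor\ge m/2$. This proves (10).

Next, we compute the covariance of SS. Put $q:=k/m$ and
$$\kappa:=\frac m{m-1}\cdot\frac{\lambda q(1-q)}{1+\lambda q},\qquad X:=\frac{\mathbf 1_A-q\mathbf 1}\kappa .$$
Then $\mathbb E[X\mid x]=e_x-p_0$ and $|X|^2=(m-1)\sigma^2$. The estimator is $p_0$ plus the average of these vectors. By symmetry under the stabilizer of $x$,
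$$\mathbb E[XX^\top\mid x]=(\sigma^2-c/m)\Pi+c\,(e_x-p_0)(e_x-p_0)^\top$$
for a scalar $c$. Evaluating the $(x,x)$ entry gives
$$c=\frac{m-2k}{(m-2)\kappa},\qquad\text{so}\qquad 0\le c\le\frac1\kappa\le\lambda\sigma^2 .$$
Thus, under every $p$, the covariance of $X$ is at most $\sigma^2\Pi+\Delta_p$, where $\Delta_p\succeq0$ and $\operatorname{tr}\Delta_p\le\lambda\sigma^2$. Proposition 1(4) yields
$$\sqrt n\,\mathbb E_pN(\hat p-p)\le\sigma\,\mathbb EN(W)+\sigma L\Big(\sqrt\lambda+\frac{10\,m\log(en)}{\sqrt n}\Big).$$
By (10) and the assumptions, the last term is $o(\sigma\,\mathbb EN(W))$, uniformly in $N$ and $p$. ∎

### B. Privacy-Preserving Parametric Estimation

Let $\mathcal X=G=\mathbb Z_m$ with $m\ge3$, and let $V$ be spanned by $\cos(2\pi x/m)$ and $\sin(2\pi x/m)$. This is the cardioid family of [1, Sec. IV-B], with both amplitude and phase unknown. The space $V$ is irreducible over $\mathbb R$, and
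$$\|\Pi\mathbf 1_A\|^2=\frac2{m^2}\Big|\sum_{x\in A}e^{2\pi ix/m}\Big|^2 .$$
As observed in [1], arcs maximize this quantity among sets of a given size. Hence (9) becomes
$$\sqrt{j^*}=\frac{e^\epsilon-1}{\sin(\pi/m)}\max_{1\le k<m}\frac{\sin(\pi k/m)}{ke^\epsilon+m-k}.$$
This is the same maximization that determines the single-report optimum in [1]. The same arc channel is therefore locally asymptotically minimax at the uniform distribution, among all interactive protocols, for every bounded $\mathbb Z_m$-invariant loss with convex sublevel sets.

## V. Conclusion and Future Directions

For estimation in linear models with the losses considered here, the symmetry reduction for one report extends to many users, up to the explicit costs in Theorem 4. It rests on concavity in the information matrix, and it can be applied to each transcript of an interactive protocol separately.

Several questions remain.

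- *The global factor.* Theorem 4 loses a factor $e^\epsilon$ on the whole model. Theorems 3 and 10 remove it in their settings. The smallest factor valid for all interactive problems is not determined here.
- *Few users.* Our prior must fit inside the simplex. When $n\ll m^2$, the boundary of the simplex matters and a different argument is needed.
- *Approximate LDP.* Theorem 9 reduces the $n$-user problem to one channel, but leaves the resulting optimization to be solved for each model.

## Appendix: Proofs

### A. Proof of Proposition 2

For parts 1 and 2, we may assume that $K$ is compact, by taking an increasing limit of convex bodies.

*Part 1.* Among the translates of $\gamma_J$, choose $\gamma$ to maximize $\gamma(K)$. Differentiating in the mean shows that $\gamma(\cdot\mid K)$ and $\gamma$ have the same mean. The density $\psi:=d\mu/d\gamma$ is log-convex, hence convex. By Proposition 1(2),
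$$\mu(K)=\gamma(K)\int\psi\,d\gamma(\cdot\mid K)\le\gamma(K)\int\psi\,d\gamma=\Gamma_K(J).$$
Monotonicity follows by taking $\mu$ to be a translated Gaussian of smaller precision.

*Part 2.* We follow the method of [18]; see also [23]. Let $\mu$ be the standard Gaussian conditioned on a convex body. We claim that every polynomial $f$ satisfies
$$\operatorname{Var}_\mu f\le\tfrac12\mathbb E_\mu\|\nabla f-\mathbb E_\mu\nabla f\|^2+\|\mathbb E_\mu\nabla f\|^2. \tag{11}$$

Convolve the indicator of the body with a narrow Gaussian. By dominated convergence, it suffices to prove (11) for the resulting measures, which have smooth densities $e^{-U}$ with $\nabla^2U\succeq I$. Assume $\mathbb Ef=0$, and put $\mathcal Lu:=\Delta u-\langle\nabla U,\nabla u\rangle$ for $u\in C_c^\infty$. Integration by parts, followed by the Poincaré inequality for each $\partial_iu$, gives
$$\mathbb E(\mathcal Lu)^2\ge\mathbb E\|\nabla^2u\|_{\rm HS}^2+\mathbb E\|\nabla u\|^2\ge2\,\mathbb E\|\nabla u-\mathbb E\nabla u\|^2+\|\mathbb E\nabla u\|^2 .$$
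Also,
$$\mathbb Ef^2-\mathbb E(f+\mathcal Lu)^2=2\,\mathbb E\langle\nabla f,\nabla u\rangle-\mathbb E(\mathcal Lu)^2 .$$
Split each gradient into its mean and its centered part, and complete the squares. The last expression is then at most the right-hand side of (11). The functions $\mathcal Lu$ are dense in the mean-zero subspace of $L^2(\mu)$ [18], so (11) follows.

Now define
$$F(J,b):=\log\int_Ke^{\langle b,h\rangle-\langle h,Jh\rangle/2}\,dh-\log\int_Ve^{\langle b,h\rangle-\langle h,Jh\rangle/2}\,dh .$$
Then $\log\Gamma_K(J)=\max_bF(J,b)$, and the maximum exists because $K$ is compact. At any $(J,b)$, make an affine change of variables that turns the corresponding Gaussian into $\gamma_I$, and let $\mu$ be its conditioning on the image of $K$. The second derivative of $F$ in any direction has the form
$$\operatorname{Var}_\mu f-\operatorname{Var}_{\gamma_I}f,\qquad f(x)=\langle x,Ax\rangle+\langle c,x\rangle,$$
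where $A$ is symmetric. Directions that change only $b$ have $A=0$.

In these directions the second derivative is strictly negative. Otherwise, a centered linear function $f$ with unit gradient would attain equality in the Poincaré inequality. Its first variation would give $\mathbb E_\mu[fg]=\mathbb E_\mu\langle\nabla f,\nabla g\rangle$ for all polynomials $g$. Hence $\mathbb E_\mu f^{2r}=(2r-1)\mathbb E_\mu f^{2r-2}$ for all $r$, which is impossible on a compact set. The maximizer $b(J)$ is therefore unique, and it is smooth by the implicit function theorem.

At $b=b(J)$, the measure $\mu$ has mean zero. By (11) and the Poincaré inequality,
$$\operatorname{Var}_\mu f\le2\,\mathbb E_\mu\|Ax\|^2+\|c\|^2\le2\|A\|_{\rm HS}^2+\|c\|^2=\operatorname{Var}_{\gamma_I}f .$$
Thus the full Hessian of $F$ is negative semidefinite at $(J,b(J))$. Since $\nabla_bF=0$ there, the chain rule shows that $J\mapsto F(J,b(J))$ is concave.

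*Part 3.* The function $a\mapsto\gamma_J(K+a)$ is log-concave and has zero gradient at $0$. This proves the equality.

For the inequality, take independent $X\sim\gamma_{J'}$ and $W\sim\mathcal N(0,J^{-1}-J'^{-1})$. The function $f(w):=\mathbb P(X+w\in K)$ is positive and log-concave. Since $\mathbb E[W\mid X+W]$ is linear in $X+W$, the hypothesis gives $\mathbb E[Wf(W)]=0$. Two applications of Jensen's inequality yield
$$\log f(0)\ge\frac{\mathbb E[f(W)\log f(W)]}{\mathbb Ef(W)}\ge\log\mathbb Ef(W).$$
This says that $\gamma_{J'}(K)\ge\gamma_J(K)$.

*Part 4.* Diagonalize the endpoints of a segment $J_t$ simultaneously by congruence. Then
$$\mathcal R_\ell(J_t)=\Phi\big(j_1(t)^{-1/2},\dots,j_d(t)^{-1/2}\big),\qquad\Phi(s):=\mathbb E\,\ell\big(B(s_i\xi_i)_{i\le d}\big),$$
where $B$ is a fixed matrix, the $\xi_i$ are independent standard normal variables, and the $j_i$ are positive affine functions. The function $\Phi$ is convex and even in each coordinate, so it is nondecreasing on the positive orthant. Since $j\mapsto j^{-1/2}$ is convex and decreasing, both assertions follow. ∎

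### B. Proof of Theorem 3

The DPI and invariance follow from the corresponding properties of $J_h$ and the monotonicity of $\mathcal R_\ell$. By Proposition 2, the map $J\mapsto\mathcal R_\ell(J+\alpha I)$ is quasi-convex for both types of loss. Linearity of $J_h$ under direct sums, followed by suprema over $\alpha$ and $h$, gives DS-QCVX. Hence symmetrizing a maximal channel does not increase $R^*$.

For the lower bound, take any sequence of product protocols. We may assume that their factors are maximal. Along a subsequence attaining the lower limit of the risks, the average weight vectors converge to the weight vector of a maximal channel $Q$.

Give the estimator $\lfloor\alpha n\rfloor$ additional independent reports from $Q^\circ$, and fix $h\in\operatorname{int}\Theta$. The log-likelihood ratio of $h+t/\sqrt n$ against $h$ is
$$\sum_i\log\big(1+\langle s_i,t\rangle/\sqrt n\big).$$
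The scores $s_i$ are independent, centered, and uniformly bounded, and
$$\frac1n\sum_i\operatorname{Cov}s_i\to J_h(Q)+\alpha J_h(Q^\circ)\succ0 .$$
The experiments are therefore locally asymptotically normal with this information matrix. The Hájek–Le Cam theorem [28, Thm. 3.11.5] bounds the limiting worst-case risk below by $\mathcal R_\ell(J_h(Q)+\alpha J_h(Q^\circ))$. Letting $\alpha\to0$ and taking the supremum over $h$ gives the lower bound $R^*(Q)\ge\inf_{\mathcal S^G}R^*$.

For the upper bound, fix $Q'\in\mathcal S^G$ and let $Q:=(1-\alpha)Q'\oplus\alpha Q^\circ$. We have $J_h(Q^\circ)\succeq e^{-\epsilon}j_0I$ on $\Theta$. Thus $R^*(Q^\circ)$ is finite in the convex case and less than one in the tolerance case. Convexity or log-concavity, respectively, gives
$$\limsup_{\alpha\to0}R^*(Q)\le R^*(Q').$$

Let all users apply $Q$. From the first $\lceil\sqrt n\rceil$ reports, form the estimator (8) and project it onto $\Theta$. The resulting estimate $\tilde h$ is uniformly consistent. Let $\hat h$ be the average, over the remaining reports, of
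$$\tilde h+J_{\tilde h}(Q)^{-1}\frac{\Pi Q_{Y_i}}{\langle Q_{Y_i},\mathbf 1+\tilde h\rangle}.$$
Given $\tilde h$, these terms are independent, uniformly bounded, and have mean exactly $h$. Their covariance approaches $J_h(Q)^{-1}$ uniformly as $\tilde h-h\to0$.

Along every sequence $h_n\to h$ in the compact set $\Theta$, the error $\sqrt n(\hat h-h_n)$ therefore converges in law to $\gamma_{J_h(Q)}$, with bounded moments of every order. Its risk converges to $\mathcal R_\ell(J_h(Q))$, which is at most $R^*(Q)$ by continuity in $h$. Letting $\alpha\to0$ and optimizing over $Q'$ completes the proof. ∎

### C. Proof of Theorem 9

Choose $Q^\circ\in\mathcal C$ with $J(Q^\circ)\succeq jI$ for some $j>0$, and use Lemma 5 with $\alpha=\eta jn$. For fixed $\eta$, we have $\mathbb Eb_Z\to0$. Hence the event $E:=\{b_Z\le\sqrt{\mathbb Eb_Z}\}$ has probability tending to one.

Since $\ell$ is even, the integration used after (7) shows that the posterior risk on $E$ is at least $(1-o(1))\mathcal R_\ell(M_Z)$. By Proposition 2(4) and homogeneity,
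$$\mathbb E[\mathcal R_\ell(M_Z)\mid E]\ge\mathcal R_\ell\big(\mathbb EM_Z/\mathbb P(E)\big)=(1-o(1))\,\mathcal R_\ell(\mathbb EM_Z).$$

Let $Q_{i,h}\in\mathcal C$ be the channel from $x_i$ to $Z$ when the other inputs have law $p_h$. Then
$$\mathbb E_ha_i^{\otimes2}=\int a_i^{\otimes2}\,(1+\langle a_i,h\rangle)\prod_{k\ne i}(1+\langle a_k,h\rangle)\,d\nu\preceq(1+\eta)J(Q_{i,h}).$$
The set $\{J(Q):Q\in\mathcal C\}$ is convex and finite-dimensional, so it contains the average of the matrices $J(Q_{i,h})$ over $i$ and the prior. Consequently,
$$\mathbb EM_Z\preceq n\Big(\eta+\frac{1+\eta}{(1-\eta)^2}\Big)J(Q)$$
for some $Q\in\mathcal C$ with $J(Q)\succ0$.

Convexity and invariance give $\mathcal R_\ell(J(Q))\ge\mathcal R_\ell(\overline{J(Q)})$, and $\overline{J(Q)}$ is the information of the invariant channel $\bigoplus_g|G|^{-1}g\circ Q\in\mathcal C$. This proves the lower bound.

For the upper bound, fix an invariant $Q\in\mathcal C$ with $J(Q)\succ0$, and use (8). The scores have norm at most $\sqrt D$, and their covariance on $\Theta_\eta$ is at most $(1+\eta)J(Q)$. By Proposition 1(4), $\sqrt n$ times the worst-case risk is at most $\sqrt{1+\eta}\,\mathcal R_\ell(J(Q))+o(1)$. ∎
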